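\documentclass{article}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate,1]{label=(\roman*)}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathbf 1}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\dist}{dist}

\title{The smallest singular value of random sign matrices\\ with a fixed regular support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $A$ be a deterministic $n\times n$ zero--one matrix with $d$ ones in every row and column, and let $M$ be obtained by giving these ones independent uniform signs. Suppose that a resistance parameter of the bipartite graph of $A$ is at most $d/(n\log^{1000}n)$. We prove that, for large $n$,
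\[
\PP\big(s_n(M)\le \varepsilon\sqrt d/n\big)\le C\varepsilon+n^{-\log n},\qquad \varepsilon\ge0,
\]
and that $ns_n(M)/\sqrt d$ converges to Edelman's law. The hypothesis holds for periodic band matrices of width $d\ge n^{2/3}\operatorname{polylog}n$. When $d$ is proportional to $n$, it holds for every support with normalized spectral gap at least $\operatorname{polylog}(n)/n$, and in this regime the resistance hypothesis is optimal up to the logarithmic factor. With no connectivity assumption, we show that $s_n(M)\ge d^{-Cn/d}$ with high probability if $d\ge C(n\log n)^{2/3}$, and we show by example that exponential dependence on $n/d$ is necessary. The proof compares $M$ with a $d\times d$ sign matrix through a mixed-norm H\"older inequality whose exponents are perturbed by an electrical current.
\end{abstract}

\section{Introduction and Main Results}

Write $s_1(M)\ge\dots\ge s_n(M)$ for the singular values of a real $n\times n$ matrix $M$. The last of them is the distance from $M$ to the set of singular matrices, and it is the difficult factor in the condition number $s_1(M)/s_n(M)$.

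For a matrix $X_n$ with i.i.d.\ centered sub-Gaussian entries of variance one, there are two basic results. The limit law
\begin{equation}\label{eq:edelman}
\lim_{n\to\infty}\PP\big(\sqrt n\,s_n(X_n)\le t\big)=1-e^{-t-t^2/2}
\end{equation}
was found by Edelman \cite{Ed} for Gaussian entries and extended to general entries by Tao and Vu \cite{TV}. Rudelson and Vershynin \cite{RV08} proved the tail bound
\begin{equation}\label{eq:RV}
\PP\big(\sqrt n\,s_n(X_n)\le\varepsilon\big)\le C\varepsilon+e^{-cn}.
\end{equation}

Much effort has gone into carrying \eqref{eq:RV} over to matrices with combinatorial constraints. Tran \cite{Tr} treated zero--one matrices with fixed row sums. Cook \cite{Co17} introduced the signed random regular model and proved that it is typically invertible for $d\ge C\log^2n$. Yu \cite{Yu} proved \eqref{eq:RV} when the rows are independent uniform $\{-1,0,1\}$-vectors with $n/2$ zeros. Liang, Shi, Yu and Yu \cite{LSYY} proved it for Cook's model in the dense regime.

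These signed models are Hadamard products $A\circ\Xi$ of a random support $A$ and an independent sign matrix $\Xi$. The proofs use either the randomness of $A$ or its strong expansion properties. This leads to the question of how little can be assumed about a \emph{fixed} support if the signs alone are to produce \eqref{eq:edelman} and a linear lower tail.

For fixed supports that are dense and broadly connected, a linear lower tail was obtained by Rudelson and Zeitouni \cite{RZ} for Gaussian entries. Cook \cite{Co18} extended this to general entries, with an additive error $n^{-1/2}$. His result includes bands of width proportional to $n$, and he asked which profiles give a polynomial lower bound \cite[Question A]{Co18}. For narrower bands, the lower bounds of Jain, Jana, Luh and O'Rourke \cite{JJLO} and of Tikhomirov \cite{Ti}, which were developed for shifted matrices, are exponentially small in $n/d$. The difficulty is that the vector orthogonal to $n-1$ rows might carry almost no mass on the support of the remaining row. Ruling this out is a delocalization problem.

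We solve this problem under a condition on the random walk associated with the support. Call $A\in\{0,1\}^{n\times n}$ \emph{$d$-regular} if all its row and column sums equal $d$. Throughout,
\[
M=A\circ\Xi,
\]
where $A$ is deterministic and $d$-regular and $\Xi$ has independent uniform $\pm1$ entries.

\begin{definition}[Resistance]
Let $\cP=\frac1d\left(\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right)$ be the transition matrix of simple random walk on the bipartite graph of $A$, whose $2n$ vertices are the rows and the columns. Set
\[
\cR(A):=\frac1d+\max_x\sum_{t\ge1}\Big(\cP^{2t}(x,x)-\frac1n\Big).
\]
\end{definition}

The summands are nonnegative, and $\cR(A)$ is finite exactly when the graph is connected. Up to a factor $4$, it bounds the energy of the unit electrical current between two neighborhoods when each edge has conductance $1/d$ (see Lemma \ref{lem:current}). Our hypothesis is
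\begin{equation}\label{eq:H}
\cR(A)\le\frac{d}{n\log^{1000}n}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume \eqref{eq:H}.
\begin{enumerate}
\item There is an absolute constant $C$ such that, for all sufficiently large $n$ and all $\varepsilon\ge0$,
\[
\PP\big(s_n(M)\le\varepsilon\sqrt d/n\big)\le C\varepsilon+n^{-\log n}.
\]
\item Along any sequence of such supports with $n\to\infty$, and for every $t\ge0$,
\[
\PP\big(s_n(M)\le t\sqrt d/n\big)\longrightarrow1-e^{-t-t^2/2}.
\]
More generally, for fixed $p$, the $p$ smallest singular values of $nM/\sqrt d$ have the same joint limit law as those of $\sqrt n\,\Gamma_n$, where $\Gamma_n$ is an $n\times n$ real standard Gaussian matrix.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
For large $n$, condition \eqref{eq:H}, and hence Theorem \ref{thm:main}, holds in each of the following cases.
\begin{enumerate}
\item $A$ is a periodic band, meaning that $A_{kj}=1$ exactly when $j-k\in\{0,\dots,d-1\}$ modulo $n$, and $d\ge n^{2/3}\log^{334}n$.
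\item $A$ is a band in a fixed dimension $D\ge2$, meaning the $D$-th tensor power of a periodic band, and $d\ge n^{1/2}\log^{501}n$.
\item The spectral gap satisfies $1-s_2(A)/d\ge 2nd^{-2}\log^{1000}n$.
\end{enumerate}
\end{corollary}

We know of no earlier polynomial lower bound, or limit law, for the smallest singular value of sign matrices on bands this narrow. The method also gives a bound for every regular support.

\begin{theorem}\label{thm:all}
There are absolute constants $C,c>0$ such that, for $2\le d\le n$, every $d$-regular $A$ and every $\varepsilon\ge0$,
\[
\PP\big(s_n(M)\le\varepsilon\big)\le d^{Cn/d}\big(\varepsilon^{2/3}+e^{-c\sqrt d}\big).
\]
\end{theorem}

This bound is informative when $d\ge C'(n\log n)^{2/3}$. For $d$ proportional to $n$ it shows that, for centered sign matrices, regularity alone gives the polynomial bound sought in Cook's question. The next example limits possible improvements of both theorems.

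\begin{proposition}\label{prop:example}
There are absolute constants $Q\in\mathbb N$ and $C,c>0$ with the following property. If $Q$ divides $d$ and $L$ is an integer with $1\le L\le c\sqrt d$, then there is a $d$-regular $A$ of order $n=(QL+1)d$ such that
\[
\cR(A)\le CL\qquad\text{and}\qquad\PP\big(s_n(M)\le Ce^{-L}d^{-1/2}\big)\ge1/2.
\]
\end{proposition}

Thus the exponent $(n/d)\log d$ in Theorem \ref{thm:all} is optimal up to the logarithm. Taking $L$ large and fixed gives dense supports with $\cR(A)=O(1)$ for which both parts of Theorem \ref{thm:main} fail. For dense supports, \eqref{eq:H} is therefore optimal up to its logarithmic factor.

\begin{remark}
The exponent $1000$ has not been optimized. Condition \eqref{eq:H} forces $d\ge\sqrt n\log^{500}n$. Our additive errors are not exponentially small, and we need constant column sums, so our results do not contain those of \cite{Yu,LSYY}. For one-dimensional bands the true threshold should be near $d=\sqrt n$, as it is for bulk delocalization in Hermitian \cite{YY} and non-Hermitian \cite{Han} Gaussian block band matrices. We do not reach this threshold.
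\end{remark}

Theorem \ref{thm:main} rests on the following description of null vectors. Let $R_1,\dots,R_n$ be the rows of $M$, let $N(k)$ be the support of $R_k$, and for $I\subset[n]$ put
\[
V_I:=\{v\in\R^n:\langle R_k,v\rangle=0\text{ for all }k\notin I\}.
\]

\begin{theorem}\label{thm:null}
Assume \eqref{eq:H}, let $n$ be sufficiently large, and put $\delta=\log^{-400}n$. Fix $I\subset[n]$ with $1\le|I|\le\log^{30}n$. With probability at least $1-e^{-\log^3n}$, every unit vector $v\in V_I$ has the following properties.
\begin{enumerate}
\item $\big|\frac nd\|v_{N(k)}\|_2^2-1\big|\le C\delta$ for all $k\in[n]$.
\item $\|v\|_\infty^2\le C\delta d/n$, and $|v_j|\ge1/(20\sqrt n)$ for at least $n/2$ indices $j$.
\item $\dist(\theta v_{N(k)},\Z^d)\ge\min\big(c\theta\sqrt{d/n},\log^2n\big)$ for all $k\in[n]$ and $0<\theta\le e^{2\log^2n}$.
\end{enumerate}
\end{theorem}

Here is the idea. The expected volume of a set of approximate null vectors is the integral of a product of $n$ functions, one for each row. Each coordinate enters exactly $d$ of them. Finner's inequality \cite{Fi} therefore bounds the integral in terms of a $d\times d$ sign matrix, while Br\'egman's inequality \cite{Br} shows that a single true null vector already accounts for this bound, up to a factor $\exp((n/d)\operatorname{polylog}n)$.

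We then perturb the H\"older exponents by an electrical current. This shows that vectors whose coordinates lose entropy $\delta$ on some $N(k)$ have volume smaller by a factor $\exp(-c\delta^2/\cR(A))$. Condition \eqref{eq:H} says that this gain exceeds the loss. The same entropy estimate controls the distribution of mass, compressibility and arithmetic structure.

Several ideas are borrowed. Lubetzky and Zhao \cite{LZ} used Finner's inequality to compare regular bipartite graphs with $K_{d,d}$. Huang \cite{Hu} proved invertibility by counting null vectors over finite fields. Backhausz and Szegedy \cite{BS} used entropy inequalities to identify Gaussian eigenvectors. The passage from Theorem \ref{thm:null} to Theorem \ref{thm:main} adapts the distance method of \cite{RV08} and the sampling method of \cite{TV}.

\subsection{Notation}
We write $K=n/d$, $\ell=\log n$ and $\cR=\cR(A)$. The support of column $j$ is $N^*(j)$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_\HS$, and $\mu_n$ is the standard Gaussian measure on $\R^n$. A scalar added to a matrix stands for that multiple of the identity. Sign vectors and sign matrices have independent uniform $\pm1$ entries. We use $\xi$ for a sign vector in $\R^d$ and $X$ for a $d\times d$ sign matrix. The letters $C,c$ denote positive absolute constants that may change between occurrences.

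\subsection{Organization}
Section \ref{sec:prelim} collects estimates for $X$ and for the support, and proves Corollary \ref{cor}. Section \ref{sec:mixed} proves the mixed-norm estimate for one row. Theorems \ref{thm:null} and \ref{thm:main} are proved in Sections \ref{sec:null} and \ref{sec:main}. Section \ref{sec:all} treats arbitrary regular supports.

\section{Preliminaries}\label{sec:prelim}

In Lemmas \ref{lem:std}--\ref{lem:int}, $d$ is larger than an absolute constant. We begin with known facts.

\begin{lemma}\label{lem:std}
\begin{enumerate}
\item For a fixed nonzero matrix $B$, $\PP(\|B\xi\|_2\le\|B\|_\HS/2)\le2\exp(-c\|B\|_\HS^2/\|B\|^2)$.
\item If $P$ is a fixed orthogonal projection of rank $h$ in $\R^d$ and $Y$ is a $d\times h$ sign matrix, then $\|PY\|\le C\sqrt h$ with probability at least $1-e^{-h}$.
\item Let $Y$ be a sign matrix with $d$ columns and between $d/2$ and $d$ rows. With probability at least $1-e^{-cd}$, we have $\|Yx\|_2\ge c\sqrt d\|x\|_2$ for all $x$ with at most $cd$ nonzero coordinates, and every unit vector in $\ker Y$ has at least $cd$ coordinates of modulus at least $c/\sqrt d$.
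\item Let $\|w\|_2=1$ and $\gamma\in(0,1)$, and suppose that $\dist(\theta w,\Z^d)\ge\min(\gamma\theta,\alpha)$ for $0<\theta<T$. Then $\PP(|\langle\xi,w\rangle|\le\varepsilon)\le C\varepsilon/\gamma+Ce^{-c\alpha^2}$ for $\varepsilon\ge1/T$.
\item Let $1\le k\le cd$, and let $H$ be spanned by $d-k$ independent sign vectors. With probability at least $1-e^{-cd}$, every $k$-dimensional subspace $E\subset H^\perp$ satisfies
\[
\PP_\xi\big(\|P_E\xi\|_2\le\varepsilon\sqrt k\big)\le(C\varepsilon)^k+e^{-cd}\qquad\text{for all }\varepsilon>0.
\]
\end{enumerate}
\end{lemma}

Part (i) follows from \cite[Theorem 2.1]{RV13}, and (ii) from Hoeffding's inequality and two nets. Part (iii) is \cite[Lemmas 2.5 and 2.6]{RV09}. Part (iv) follows from \cite[Theorem 3.3]{RV09}, and (v) combines \cite[Theorems 4.2 and 4.3]{RV09}.

\begin{lemma}[Negative moments]\label{lem:neg}
If $0<\eta\le1/d$, then
\[
\E\det(\eta^2+X^\top X)^{-1}\le e^{C\log^2(1/\eta)}/d!.
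\]
If in addition $\eta\ge e^{-c\sqrt d}$, then $\E\det(\eta^2+X^\top X)^{-1/2}\le d^C/\sqrt{d!}$.
\end{lemma}

\begin{proof}
Let $X_i$ be the rows of $X$. The determinant is the Gram determinant of the vectors $(X_i,\eta e_i)$. Hence it is at least
\[
d!\prod_{k=1}^d(Y_k+\eta^2/k),\qquad Y_k:=\|P_{E_k}X_{d-k+1}\|_2^2/k,
\]
where $E_k$ is a $k$-dimensional subspace orthogonal to, and determined by, the first $d-k$ rows. Let $\E_k$ denote expectation given these rows. Conditionally, $Y_k$ has mean $1$ and variance at most $2/k$, and $Y_k\le1/4$ has probability at most $2e^{-ck}$.

Fix a small constant $y_0\le1/4$ and let $s\in\{1/2,1\}$. For large $C$, the quadratic $1-s(y-1)+C(y-1)^2$ is nonnegative everywhere and dominates $y^{-s}$ on $[y_0,\infty)$. Therefore
\[
\E_k(Y_k+\eta^2/k)^{-s}\le1+C/k+T_k,\qquad T_k:=\E_k\big[(Y_k+\eta^2/k)^{-s};\,Y_k<y_0\big].
\]
We have $T_k\le2k\eta^{-2}e^{-ck}$. This is always at most $\eta^{-4}$, and it is at most $1/k$ for $k\ge C\log(1/\eta)$. Integrating the rows from last to first proves the first claim.

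Now take $s=1/2$. Let $\mathcal E_k$ be the event of Lemma \ref{lem:std}(v) for the first $d-k$ rows, where $k\le cd$. Put $\varepsilon_i=2^{-i}\sqrt{y_0}$ and stop at the first $i$ with $\varepsilon_i\le\eta/\sqrt k$. On $\mathcal E_k$,
\[
T_k\le\sum_i2\varepsilon_i^{-1}\big((C\varepsilon_i)^k+e^{-cd}\big).
\]
For small $y_0$ this is at most $d$ when $k=1$, and at most $C/k$ when $k\ge2$. For $k>cd$ the earlier bound gives $T_k\le1/k$. So $\bigcap_k\mathcal E_k$ contributes at most $d^C/\sqrt{d!}$. By Cauchy--Schwarz, its complement contributes at most $(de^{-cd}e^{C\log^2(1/\eta)}/d!)^{1/2}$. This is at most $1/\sqrt{d!}$ if $\log(1/\eta)$ is at most a small multiple of $\sqrt d$.
\end{proof}

The next lemma is a form of the least common denominator argument of \cite{RV08}.

\begin{lemma}[Integer vectors]\label{lem:int}
With probability at least $1-e^{-cd}$, we have $\|X\|\le C\sqrt d$ and
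\[
\|Xz\|_2\ge c\sqrt d\,\min(\|z\|_2,\sqrt d)\qquad\text{for all }z\in\Z^d\text{ with }\|z\|_2\le e^{cd}.
\]
\end{lemma}

\begin{proof}
An integer vector $z$ has at most $\|z\|_2^2$ nonzero coordinates. By Lemma \ref{lem:std}(ii) and (iii), we may therefore assume that $\|X\|\le C_1\sqrt d$ and that $\|Xz\|_2\ge c_1\sqrt d\|z\|_2$ for integer $z$ with $\|z\|_2\le c_1\sqrt d$. Here $c_1\le1\le C_1$.

Let $\beta<c_1^2/2$ be a small constant. Call $z\in\Z^d$ exceptional if $\|z\|_2>c_1\sqrt d$ and $\|Xz\|_2\le\beta d$. We claim that a shortest exceptional $z$ satisfies
\begin{equation}\label{eq:short}
\dist(\theta z,\Z^d)\ge\min\Big(\frac{c_1\theta\|z\|_2}{4C_1},\frac{\beta\sqrt d}{2C_1}\Big),\qquad0<\theta\le\frac12.
\end{equation}
If an integer point $z'$ were closer to $\theta z$, then $\|Xz'\|_2\le\beta d$ and $\frac34\theta\|z\|_2\le\|z'\|_2<\|z\|_2$. Minimality gives $\|z'\|_2\le c_1\sqrt d$, so
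\[
\tfrac34c_1\sqrt d\,\theta\|z\|_2\le\|Xz'\|_2\le\theta\beta d+\tfrac14c_1\sqrt d\,\theta\|z\|_2.
\]
This contradicts $\beta<c_1^2/2$.

Fix $z$ satisfying \eqref{eq:short}, with $c_1\sqrt d<\|z\|_2\le e^{c\beta^2d}$. Lemma \ref{lem:std}(iv) gives $\PP(|\langle\xi,z\rangle|\le t)\le Ct/\|z\|_2$ for $t\ge2$, with $C$ independent of $\beta$. By tensorization \cite[Lemma 2.2]{RV08},
\[
\PP(\|Xz\|_2\le\beta d)\le(C\beta\sqrt d/\|z\|_2)^d.
\]
For $H\ge c_1\sqrt d$ there are at most $(CH/\sqrt d)^d$ integer points with norm in $[H,2H]$. Summing over dyadic $H$ gives total probability at most $2d(C\beta)^d$. Choose $\beta$ small.
\end{proof}

We turn to the support. Let $M^{(I)}$ be $M$ with the rows in $I$ deleted, so that $V_I=\ker M^{(I)}$.

\begin{lemma}\label{lem:breg}
If $|I|=m\ge0$ and $0<\zeta\le1/(2n)$, then
\[
\E\det\big(\zeta^2+M^{(I)\top}M^{(I)}\big)\le2\zeta^{2m}n^m(d!)^K.
\]
\end{lemma}

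\begin{proof}
By Cauchy--Binet, the determinant is the sum over $i\ge0$ of $\zeta^{2(m+i)}$ times the sum of the squared minors of order $n-m-i$. There are at most $n^{m+2i}$ such minors. The expected square of a minor is the permanent of the corresponding submatrix of $A$. Br\'egman's inequality \cite{Br} bounds the permanent of a zero--one matrix with positive row sums $r_k$ by $\prod_k(r_k!)^{1/r_k}$. Here this is at most $(d!)^K$. Sum over $i$.
\end{proof}

\begin{lemma}[The current]\label{lem:current}
Suppose $\cR<\infty$. For every row $a$ and column $b$ there are numbers $y_{kj}$, indexed by the pairs with $A_{kj}=1$, such that
\[
\sum_{k\in N^*(j)}y_{kj}=-\one_{\{j\in N(a)\}},\qquad\sum_{j\in N(k)}y_{kj}=-\one_{\{k\in N^*(b)\}},
\]
\[
|y_{kj}|\le6\cR,\qquad\frac1d\sum_{k,j}y_{kj}^2\le4\cR.
\]
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the pseudoinverse of $1-\cP$, which is positive semidefinite. The spectral measure $\omega_x$ of $\cP$ at a vertex $x$ is symmetric and has mass $1/(2n)$ at each of $\pm1$. Hence
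\begin{equation}\label{eq:spec}
\langle\cP e_x,\mathcal G\cP e_x\rangle-\frac1{4n}=\int_{(-1,1)}\frac{\lambda^2}{1-\lambda^2}\,d\omega_x(\lambda)=\sum_{t\ge1}\Big(\cP^{2t}(x,x)-\frac1n\Big).
\end{equation}
By Cauchy--Schwarz, $|\langle\cP e_x,\mathcal G\cP e_{x'}\rangle|\le\cR$ for all vertices $x,x'$.

Put $f=\cP(e_b-e_a)$ and $h=\mathcal Gf$. Since $f$ has sum zero, $(1-\cP)h=f$. Let $y_{kj}$ be the value of $h$ at column $j$ minus its value at row $k$. The two sum identities are the equation $(1-\cP)h=f$, written at columns and at rows. Moreover,
\[
\|h\|_\infty\le\|f\|_\infty+\|\cP h\|_\infty\le1/d+2\cR\le3\cR,
\]
and $\frac1d\sum y_{kj}^2=\langle h,(1-\cP)h\rangle=\langle f,\mathcal Gf\rangle\le4\cR$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Since $\int\lambda^2d\omega_x=1/d$, \eqref{eq:spec} gives $\cR\le2/(d-s_2(A))$. This proves (iii).

For a periodic band, the singular values of $A/d$ are $\lambda_i=|\sin(\pi id/n)/(d\sin(\pi i/n))|$ for $-n/2<i\le n/2$, with $\lambda_0=1$. They satisfy $\sum_i\lambda_i^2=K$ and $1-\lambda_i^2\ge c\min(1,i^2/K^2)$. The return probabilities do not depend on the vertex, so
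\[
\cR=\frac1d+\frac1n\sum_{i\ne0}\frac{\lambda_i^2}{1-\lambda_i^2}\le\frac Cd+\frac Cn\sum_{0<|i|\le K}\frac{K^2}{i^2}\le\frac{Cn}{d^2}.
\]
This proves (i). In dimension $D\ge2$ the last sum is replaced by the sum of $K^{2/D}\|i\|_\infty^{-2}$ over $i\in\Z^D$ with $0<\|i\|_\infty\le K^{1/D}$. That sum is $O_D(K\ell)$, so $\cR=O_D(\ell/d)$, which proves (ii).
\end{proof}

\section{Anti-concentration in mixed norms}\label{sec:mixed}

For $\eta>0$ and $w\in\R^d$ we use the smoothed and normalized small ball probability
\begin{equation}\label{eq:rho}
\rho(w):=\frac1\eta\,\E e^{-\langle\xi,w\rangle^2/2\eta^2}=\frac1{\sqrt{2\pi}}\int_\R e^{-\eta^2\theta^2/2}\prod_{j=1}^d\cos(\theta w_j)\,d\theta.
\end{equation}
It is tied to determinants by the following identity, valid for any matrix $B$ with $n$ columns:
\begin{equation}\label{eq:gauss}
\int e^{-\|Bv\|_2^2/2\eta^2}\,d\mu_n(v)=\eta^n\det(\eta^2+B^\top B)^{-1/2}.
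\end{equation}
From here to the end of Section \ref{sec:main}, we assume \eqref{eq:H}, take $n$ large, and fix
\[
\delta=\ell^{-400},\qquad\alpha=\ell^2,\qquad\eta=e^{-10\ell^2},\qquad\sigma(w)=\frac{\eta^2+\|w\|_2^2}d.
\]
Note that $d\ge1/\cR\ge K\ell^{1000}$. In particular $d\ge\sqrt n$.

\subsection{Resonant vectors}

\begin{definition}
A vector $w\in\R^d$ with $\|w\|_2\le2$ is \emph{resonant} if there are $0<\theta\le\alpha/\eta$ and $z\in\Z^d$ with $\|\theta w-\pi z\|_2<\min(\theta\|w\|_2,\alpha)$. Let $\mathcal S$ be the set of resonant vectors.
\end{definition}

Insert $|\cos x|\le e^{-\dist(x,\pi\Z)^2/2}$ in \eqref{eq:rho}. For $\|w\|_2\le2$ and $w\notin\mathcal S$ this gives
\begin{equation}\label{eq:nonres}
\rho(w)\le(d\sigma(w))^{-1/2}+3\eta^{-1}e^{-\alpha^2/2}\le e^{1/d}(d\sigma(w))^{-1/2}.
\end{equation}
On $\mathcal S$ the function $\rho$ can be much larger, but its $L^d$ norm is small.

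\begin{lemma}\label{lem:res}
With respect to Lebesgue measure, $\|\rho\one_{\mathcal S}\|_{L^d}\le(2\pi e/d)^{1/2}\exp(-\ell^{-12})$.
\end{lemma}

\begin{proof}
Given $X$, let $W$ be a centered Gaussian vector with covariance $\eta^2(\eta^2+X^\top X)^{-1}$. By \eqref{eq:gauss}, Cauchy--Schwarz and Lemma \ref{lem:neg},
\[
\int_{\mathcal S}\rho^d\,d\mu_d=\E\big[\det(\eta^2+X^\top X)^{-1/2};\,W\in\mathcal S\big]\le\frac{e^{C\ell^4}}{\sqrt{d!}}\,\PP(W\in\mathcal S)^{1/2}.
\]
On $\mathcal S$ we have $dw\le e^2(2\pi)^{d/2}d\mu_d$. Also $d!\ge(d/e)^d$. It therefore suffices to show that $\PP(W\in\mathcal S)\le\exp(-d\ell^{-10})$.

Given $X$, the Gaussian vector $XW$ has covariance at most $\eta^2$. So $\|XW\|_2\le2\eta\sqrt d$ outside an event of probability $e^{-d/2}$.

Next we bound the coordinates of $W$ by a test projection, as in \cite{RV15}. Put $h=\lfloor d/\ell^5\rfloor$. For each $j$, fix $\lfloor(d-1)/h\rfloor$ disjoint $h$-element subsets $J$ of $[d]\setminus\{j\}$. For each pair $(j,J)$, let $P$ project onto an $h$-dimensional subspace orthogonal to, and determined by, the columns of $X$ outside $J\cup\{j\}$. Write $X^j$ for column $j$ and $X^J$ for the matrix of the columns in $J$. By Lemma \ref{lem:std}(i) and (ii), with probability at least $1-Ce^{-ch}$,
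\[
\|PX^j\|_2\ge\sqrt h/2\qquad\text{and}\qquad\|PX^J\|\le C\sqrt h.
\]
The unit vector $u=PX^j/\|PX^j\|_2$ is determined by $X$. Hence $|\langle u,XW\rangle|\le\eta\sqrt h/(4\alpha)$ outside an event of probability $2e^{-h/32\alpha^2}$. Since
\[
\langle u,XW\rangle=W_j\|PX^j\|_2+\langle u,PX^JW_J\rangle,
\]
we get $|W_j|\le\eta/(2\alpha)+C\|W_J\|_2$. Take a union bound over $(j,J)$, and for each $j$ choose the set $J$ of least mass. Outside an event of probability $e^{-cd/\ell^9}$,
\begin{equation}\label{eq:sup}
\|W\|_\infty\le\eta/(2\alpha)+C\ell^{-5/2}\|W\|_2.
\end{equation}

Suppose that these bounds and the conclusion of Lemma \ref{lem:int} hold, and that $W$ is resonant with witnesses $\theta,z$. Then $\|z\|_2\le3\alpha/\eta\le e^{cd}$, and
\[
\pi\|Xz\|_2\le\theta\|XW\|_2+\alpha\|X\|\le C\alpha\sqrt d.
\]
Lemma \ref{lem:int} gives $\|z\|_2\le C\alpha$, and so $\theta\|W\|_2\le C\alpha$. Now \eqref{eq:sup} gives $\|\theta W\|_\infty\le\frac12+C\ell^{-1/2}<\pi/2$. Thus $0$ is the point of $\pi\Z^d$ nearest to $\theta W$. This contradicts $\|\theta W-\pi z\|_2<\theta\|W\|_2$.
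\end{proof}

\subsection{The estimate for one row}

For $q\in[0,\infty)^n$ and a Borel function $f\ge0$ on $\R^n$, define the mixed norm $[f]_q$ as in \cite{BP}. Take the $L^{1/q_1}(\R)$ norm in the first variable, then the $L^{1/q_2}(\R)$ norm in the second, and so on. The value $q_j=0$ means the essential supremum. Thus $[f]_{(1,\dots,1)}=\int f$, and $[f^s]_{sq}=[f]_q^s$ for $s>0$. The norm of a product of functions of separate variables is the product of their norms. A variable on which $f$ does not depend can be ignored if its exponent $q_j$ is zero.

H\"older's inequality, applied in one variable at a time, gives
\begin{equation}\label{eq:holder}
\Big[\prod_kf_k\Big]_{\sum_kq^{(k)}}\le\prod_k[f_k]_{q^{(k)}}.
\end{equation}
If $q_*=\max_jq_j>0$, then $[\,\cdot\,]_{q/q_*}$ satisfies the triangle inequality. Applying it to $\sum_if_i^{1/q_*}$ gives
\begin{equation}\label{eq:max}
\big[\max_{i\le N}f_i\big]_q\le N^{q_*}\max_{i\le N}[f_i]_q.
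\end{equation}
Put $\tilde\rho(w):=\max\big(\rho(w),(d\sigma(w))^{-1/2}\big)$.

\begin{proposition}\label{prop:row}
Let $|x_j|,|\beta_j|\le\delta$ for $j\in[d]$. Put $q_j=(1+x_j)/d$, $s=\sum_jq_j$ and
\[
F(w)=\tilde\rho(w)\,\big(2\pi e\sigma(w)\big)^{(1-s)/2}\exp\Big(\sum_j\frac{\beta_jw_j^2}{2d\sigma(w)}\Big)\one_{\{\|w\|_2\le2\}}.
\]
Then
\[
[F]_q\le\Big(\frac{2\pi e}d\Big)^{1/2}\exp\Big(\frac1{2d}\sum_j\beta_j+\frac Cd\sum_j(x_j^2+\beta_j^2)+\frac{C\ell}d\Big).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:nonres}, $F\le\max(F',F'')$, where $F'$ and $F''$ are obtained from $F$ by replacing $\tilde\rho$ with $e^{1/d}(d\sigma)^{-1/2}$ and with $\rho\one_{\mathcal S}$, respectively.

We dominate $F'$ by a maximum of product functions. If $\|w\|_2\le2$, then $1/\sigma(w)\in[d/5,d/\eta^2]$. So there is a fixed set of at most $Cd\ell^2$ numbers $u$, one of which satisfies $u\le1/\sigma(w)\le e^{1/d}u$. For this $u$ we have $u\|w\|_2^2\le d$, and therefore
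\[
F'(w)\le F_u(w):=e^{3/d}d^{-1/2}(2\pi e)^{(1-s)/2}(eu)^{s/2}\prod_j\exp\Big(-\frac{u(s-\beta_j)w_j^2}{2d}\Big).
\]
The Gaussian integrals give a value that does not depend on $u$:
\[
[F_u]_q=e^{3/d}\Big(\frac{2\pi e}d\Big)^{1/2}\exp\Big(\frac1{2d}\sum_j(1+x_j)\log\frac{1+x_j}{s-\beta_j}\Big).
\]
Write $s=1+\bar x$, where $\bar x$ is the average of the $x_j$. The $j$-th summand equals $x_j-\bar x+\beta_j+O(x_j^2+\bar x^2+\beta_j^2)$. Since $\sum_j(x_j-\bar x)=0$ and $d\bar x^2\le\sum_jx_j^2$, each $F_u$ obeys the claimed bound.

For $F''$, put $f=\rho\one_{\mathcal S}$. As $|1-s|\le\delta$ and $|\log\sigma|\le C\ell^2$, we have $F''\le e^{C\delta\ell^2}f$. Write $q_j=(1-\delta)/d+q_j'$, where $0\le q_j'\le2\delta/d$. The function $f$ is at most $1/\eta$ and is supported in $[-2,2]^d$. By \eqref{eq:holder},
\[
[f]_q\le\|f\|_{L^d}^{1-\delta}\,[f^\delta]_{q'}\le\|f\|_{L^d}^{1-\delta}\,\eta^{-\delta}4^{2\delta}.
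\]
Lemma \ref{lem:res} now gives
\[
[F'']_q\le(2\pi e/d)^{1/2}\exp\big(C\delta\ell^2-\ell^{-12}/2\big)\le(2\pi e/d)^{1/2}e^{-\delta},
\]
which is also below the claimed bound. Finally, apply \eqref{eq:max} with $q_*\le2/d$. This costs a factor $e^{C\ell/d}$.
\end{proof}

\section{Proof of Theorem \ref{thm:null}}\label{sec:null}

Define a finite measure on $\R^n$ by
\[
d\nu(v):=\Big(\frac d{2\pi e}\Big)^{n/2}\one_{\{\|v\|_2\le2\}}\prod_{k=1}^n\tilde\rho(v_{N(k)})\,dv.
\]
We first show that null vectors avoid sets of small $\nu$-measure, and then find such sets.

\subsection{From null vectors to the measure $\nu$}

\begin{lemma}\label{lem:transfer}
Let $\mathcal B\subset\R^n$ be a Borel set, let $|I|=m\ge1$, and put $r=\sqrt\eta$. The probability that $\mathcal B$ contains a ball of radius $2r\sqrt n$ centered at a unit vector of $V_I$ is at most
\[
e^{C(K+m)\ell^2}\,\nu(\mathcal B)^{2/3}.
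\]
\end{lemma}

\begin{proof}
Write $B=M^{(I)}$ and set
\[
Z=\eta^{m-n}\int_{\mathcal B\cap\{\|v\|_2\le2\}}e^{-\|Bv\|_2^2/2\eta^2}\,dv,\qquad\Delta=\det(r^2+B^\top B).
\]
The rows are independent, and $\tilde\rho\ge1/3$ on the ball of radius $2$. Hence
\[
\E Z\le3^m(2\pi e/d)^{n/2}\nu(\mathcal B).
\]
On the event in question, translation by the null vector gives
\[
Z\ge\eta^{m-n}\int_{\|z\|_2\le2r\sqrt n}e^{-\|Bz\|_2^2/2\eta^2-\|z\|_2^2/2r^2}\,dz\ge\tfrac12\eta^m(2\pi)^{n/2}\Delta^{-1/2}.
\]
Here we used $\eta/r=r$. We also used that the Gaussian in the integral has covariance at most $r^2$, so that the ball carries at least half of its mass.

The indicator of the event is thus at most $(4\eta^{-2m}(2\pi)^{-n}Z^2\Delta)^{1/3}$. By H\"older's inequality and Lemma \ref{lem:breg}, the cube of its probability is at most
\[
4\eta^{-2m}(2\pi)^{-n}(\E Z)^2\,\E\Delta\le8(9n/\eta)^m\big((e/d)^d\,d!\big)^K\nu(\mathcal B)^2.
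\]
It remains to use $d!\le e\sqrt d\,(d/e)^d$.
\end{proof}

\subsection{Two large deviation estimates}

Write $\sigma_k=\sigma(v_{N(k)})$.

\begin{proposition}\label{prop:LD}
Let $a$ be a row, $b$ a column, and $\varphi$ a positive probability density on $\R$. Each of the inequalities
\begin{gather}
\frac1d\sum_{j\in N(a)}\log\varphi(v_j)+\frac1{2d}\sum_{k\in N^*(b)}\log(2\pi e\sigma_k)\le\delta,\label{eq:LD1}\\
\frac1{d^2}\sum_{j\in N(a)}\ \sum_{k\in N^*(j)}\frac{v_j^2}{\sigma_k}\le1+\delta\label{eq:LD2}
\end{gather}
holds outside a set of $\nu$-measure at most $\exp(CK\ell-c\delta^2/\cR)$.
\end{proposition}

\begin{proof}
Let $T_1$ and $T_2$ denote the two left sides.

Take $y_{kj}$ from Lemma \ref{lem:current}, and put $\kappa=c_0\delta/\cR$ for a small constant $c_0\le1/6$. For row $k$, apply Proposition \ref{prop:row} in the variables $v_{N(k)}$, with $x_j=\kappa y_{kj}$ and $\beta_j=0$. Call the resulting function $F_k$, and extend its exponent vector $q^{(k)}$ by zero to $[n]$. By Lemma \ref{lem:current},
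\[
\sum_jq^{(k)}_j=1-\frac\kappa d\one_{\{k\in N^*(b)\}},\qquad\sum_{k=1}^nq^{(k)}_j=1-\frac\kappa d\one_{\{j\in N(a)\}}.
\]
We fill the deficit in the columns with one more function:
\[
F_0(v)=\prod_{j\in N(a)}\varphi(v_j)^{\kappa/d},\qquad q^{(0)}=\frac\kappa d\one_{N(a)}.
\]
Since $\varphi$ is a density, $[F_0]_{q^{(0)}}=1$. The exponent vectors now add up to $(1,\dots,1)$. For $\|v\|_2\le2$ we have $\prod_{k=0}^nF_k=e^{\kappa T_1}\prod_{k=1}^n\tilde\rho(v_{N(k)})$. Hence \eqref{eq:holder} gives
\[
\int e^{\kappa T_1}d\nu\le\exp\Big(\frac{C\kappa^2}d\sum_{k,j}y_{kj}^2+CK\ell\Big)\le\exp(4C\kappa^2\cR+CK\ell).
\]
For small $c_0$, Markov's inequality proves the claim about \eqref{eq:LD1}.

For \eqref{eq:LD2}, take instead $x_j=0$ and $\beta_j=\beta\one_{\{j\in N(a)\}}$ in every row, with $\beta=c_0\delta$. Exactly $d^2$ pairs $(k,j)$ have $A_{kj}=1$ and $j\in N(a)$. So
\[
\int e^{\beta dT_2/2}d\nu\le\exp(\beta d/2+C\beta^2d+CK\ell).
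\]
Markov's inequality and $d\ge1/\cR$ finish the proof.
\end{proof}

\subsection{Null vectors are equidistributed and unstructured}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Let $g_\tau$ be the centered Gaussian density of variance $\tau$, and let $\gamma>0$ be a small absolute constant. We use the following test densities:
\begin{align*}
\varphi_\tau&=(1-\delta)g_\tau+\delta g_1,&&\tau\in e^{\delta\Z}\cap[\eta^2/d,1],\\
\varphi_*&=\tfrac12(g_{1/n}+g_{1/(100n)}),\\
\psi_\theta(x)&=Z_\theta^{-1}\exp\Big(-\frac{\dist(\theta x,\Z)^2}{2t_\theta^2}-\frac{nx^2}2\Big),&&\theta\in n^{-2}\Z\cap[\tfrac12,e^{2\ell^2}+1].
\end{align*}
Here $t_\theta=\min(\gamma\theta/\sqrt n,\alpha/\sqrt d)$, and $Z_\theta$ is the normalizing constant. There are at most $e^{3\ell^2}$ densities in this list.

Let $\mathcal B$ be the set where \eqref{eq:LD1} or \eqref{eq:LD2} fails for some $a$, some $b$ and some density in the list. By \eqref{eq:H}, $\delta^2/\cR\ge K\ell^{200}$. Hence $\nu(\mathcal B)\le\exp(-cK\ell^{200})$. By Lemma \ref{lem:transfer}, with probability at least $1-e^{-\ell^3}$, every unit vector $v^0\in V_I$ is within distance $2\sqrt n\,e^{-5\ell^2}$ of some $v\notin\mathcal B$. Fix such $v^0$ and $v$. The rest of the proof is deterministic.

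\emph{Equidistribution.} Put
\[
\sigma_a'=\sigma_a-\frac1d\max_{j\in N(a)}v_j^2,\qquad\sigma_*=\min_a\sigma_a',\qquad L_b=\frac1d\sum_{k\in N^*(b)}\log\sigma_k.
\]
Choose $\tau$ in the list with $\sigma_a'\le\tau\le e^\delta\sigma_a'$. Bound $\varphi_\tau$ below by $\delta g_1$ at one largest coordinate in $N(a)$, and by $(1-\delta)g_\tau$ at the others. This gives
\[
\frac1d\sum_{j\in N(a)}\log\varphi_\tau(v_j)\ge-\frac12\log(2\pi e\tau)-2\delta-\frac{C\ell^2}d.
\]
So \eqref{eq:LD1} implies $L_b\le\log\sigma_a'+9\delta$ for all $a$ and $b$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\frac1d\sum_{k\in N^*(b)}\frac1{\sigma_k}\ge e^{-L_b}\ge\frac{e^{-9\delta}}{\sigma_*}\qquad\text{for every column }b.
\end{equation}
Multiply by $v_b^2$ and sum over $b$. The left side becomes $\sum_k\|v_{N(k)}\|_2^2/(d\sigma_k)\le n$. Hence $n\sigma_*\ge e^{-10\delta}$.

On the other hand, $n\sigma_*\le\sum_k\sigma_k=\|v\|_2^2+K\eta^2\le e^\delta$. Inserting \eqref{eq:jensen} in \eqref{eq:LD2} gives $\|v_{N(a)}\|_2^2/d\le e^{10\delta}\sigma_*$. Altogether,
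\begin{equation}\label{eq:flat}
e^{-10\delta}\le n\sigma_a'\le n\sigma_a\le e^{12\delta}\qquad\text{for every row }a.
\end{equation}
Since $\max_{j\in N(a)}v_j^2=d(\sigma_a-\sigma_a')$, this proves (i) and the first half of (ii) for $v$, and hence for $v^0$.

Combining \eqref{eq:flat} with \eqref{eq:LD1}, we obtain
\begin{equation}\label{eq:entropy}
\frac1d\sum_{j\in N(a)}\log\varphi(v_j)\le\frac12\log\frac n{2\pi e}+6\delta
\end{equation}
for every row $a$ and every density $\varphi$ in the list.

\emph{Small coordinates.} For all $x$,
\[
\log\varphi_*(x)\ge\log g_{1/n}(x)-\log2+\big(\log10-\tfrac12\big)\one_{\{|x|\le1/(10\sqrt n)\}}.
\]
Average \eqref{eq:entropy} over $a$, with $\varphi=\varphi_*$. It follows that the proportion of $j$ with $|v_j|\le1/(10\sqrt n)$ is at most $(\log2+7\delta)/(\log10-\frac12)<\frac12$. This proves the second half of (ii) for $v^0$.

\emph{Arithmetic structure.} Let $\theta$ belong to the grid, and put $t=t_\theta$ and $D^2=\theta^2+nt^2$. Then
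\begin{align*}
Z_\theta&\le\sum_{i\in\Z}\int e^{-(\theta x-i)^2/2t^2-nx^2/2}dx=\frac{\sqrt{2\pi}\,t}D\sum_{i\in\Z}e^{-ni^2/2D^2}\\
&\le C\Big(\frac t\theta+\frac t{\sqrt n}\Big)\le\frac{2C\gamma}{\sqrt n}.
\end{align*}
Suppose that $\dist(\theta v_{N(a)},\Z^d)\le2t\sqrt d$. By \eqref{eq:flat}, the left side of \eqref{eq:entropy} for $\psi_\theta$ is then at least $-\log Z_\theta-3$. This contradicts \eqref{eq:entropy} when $\gamma$ is small. Thus
\[
\dist(\theta v_{N(a)},\Z^d)>2\min\big(\gamma\theta\sqrt{d/n},\alpha\big)
\]
on the grid. For any $\theta\in[\frac12,e^{2\ell^2}]$, rounding $\theta$ up to the grid and replacing $v^0$ by $v$ changes the distance by at most $2n^{-2}$. This proves (iii) for $\theta\ge\frac12$. For $\theta<\frac12$ the integer point nearest to $\theta v^0_{N(a)}$ is $0$, so (iii) follows from (i).
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

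\subsection{The lower tail}

Let $H_k$ be the span of the rows other than $R_k$. Condition on those rows and choose a unit vector $v\in V_{\{k\}}$. Then $\dist(R_k,H_k)\ge|\langle R_k,v\rangle|$. Parts (i) and (iii) of Theorem \ref{thm:null} allow us to apply Lemma \ref{lem:std}(iv) to $v_{N(k)}/\|v_{N(k)}\|_2$, with $T=e^{2\ell^2}/(2\sqrt K)$. We obtain
\begin{equation}\label{eq:dist}
\PP\big(\dist(R_k,H_k)\le\varepsilon K^{-1/2}\big)\le C\varepsilon+e^{-3\ell^2/2},\qquad\varepsilon\ge0.
\end{equation}
In particular, $M$ is singular with probability at most $ne^{-3\ell^2/2}$.

When $M$ is invertible, let $G=M^{-1}$ have columns $c_1,\dots,c_n$. Then $\|c_k\|_2=1/\dist(R_k,H_k)$. The $j$-th row $G_j$ of $G$ is orthogonal to all columns of $M$ except the $j$-th. Since $\cR(A^\top)=\cR(A)$, Theorem \ref{thm:null}(ii) applies to $M^\top$. Outside an event of probability $ne^{-\ell^3}$, each of the sets
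\[
S_j=\{k:G_{jk}^2\ge\|G_j\|_2^2/(400n)\}
\]
therefore has at least $n/2$ elements.

The numbers $y_k=\|G\|_\HS^{-2}\sum_j\|G_j\|_2^2\one_{\{k\in S_j\}}$ then lie in $[0,1]$ and have average at least $1/2$. So $y_k\ge1/4$ for at least $n/3$ indices $k$. For each of these,
\[
\|c_k\|_2^2\ge\frac{\|G\|_\HS^2}{1600\,n}\ge\frac1{1600\,n\,s_n(M)^2}.
\]
If $s_n(M)\le\varepsilon\sqrt d/n$, it follows that $\dist(R_k,H_k)\le40\varepsilon K^{-1/2}$ for at least $n/3$ indices. Markov's inequality and \eqref{eq:dist} prove part (i).

\subsection{The limit law}

\emph{Step 1: the columns of the inverse are not too long.} We claim that, with probability $1-o(1)$, $M$ is invertible and
\begin{equation}\label{eq:cols}
\max_k\|c_k\|_2^2\le K\ell^{11}.
\end{equation}
Let $h=\lceil\ell^2\rceil$ and $J=[h]$. By \eqref{eq:dist}, $\max_{i\in J}\|c_i\|_2\le\sqrt K\ell^3$ with probability $1-o(1)$.

For $k\notin J$, let $P$ be the orthogonal projection onto $V_{J\cup\{k\}}$. Condition on the rows outside $J\cup\{k\}$, and assume the conclusion of Theorem \ref{thm:null} for this space. Then $PR_k=B\xi$ for a fixed matrix $B$ with $\|B\|^2\le2/K$ and $\|B\|_\HS^2\ge h/(2K)$. By Lemma \ref{lem:std}(i), with probability at least $1-2e^{-ch}$, the vector $y=PR_k/\|PR_k\|_2^2$ satisfies $\|y\|_2^2\le8K/h$. In that case $\|y_{N(i)}\|_2^2\le16/h$ for every $i$.

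The vector $y$ is independent of the rows in $J$. By Hoeffding's inequality, $|\langle R_i,y\rangle|\le1$ for all $i\in J$, except with probability $2he^{-h/32}$. Since $My=e_k+\sum_{i\in J}\langle R_i,y\rangle e_i$,
\[
\|c_k\|_2\le\|y\|_2+\sum_{i\in J}\|c_i\|_2\le2\sqrt K\ell^5.
\]
A union bound over $k$ proves \eqref{eq:cols}.

\emph{Step 2: reduction to a small matrix.} Let $m=\lceil\ell^{23}\rceil$. Choose $k_1,\dots,k_m$ uniformly from $[n]$, independently of each other and of $M$. With probability $1-o(1)$ they are distinct; call their set $I$. Let $G_I$ have columns $c_{k_1},\dots,c_{k_m}$. Given $M$ satisfying \eqref{eq:cols}, a variance computation gives
\begin{equation}\label{eq:sample}
\E\Big\|\frac1{mK}G_IG_I^\top-\frac1{nK}GG^\top\Big\|_\HS^2\le\frac{\max_k\|c_k\|_2^4}{mK^2}\le\frac1\ell.
\end{equation}

Let $U$ be an $n\times m$ matrix with orthonormal columns in $V_I$, determined by $I$ and the rows outside $I$. Let $M_I$ consist of the rows $R_{k_1},\dots,R_{k_m}$, and put $B=\sqrt K\,M_IU$. If $M$ is invertible, the columns of $G_I$ span $V_I$, and $M_IG_I$ is the identity. Hence $G_I=\sqrt K\,UB^{-1}$. By \eqref{eq:sample} and Weyl's inequality, for every fixed $i\ge0$,
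\begin{equation}\label{eq:weyl}
\big(\sqrt m\,s_{m-i}(B)\big)^{-2}-\big(n\,s_{n-i}(M)/\sqrt d\big)^{-2}\longrightarrow0\quad\text{in probability}.
\end{equation}

\emph{Step 3: the small matrix is nearly Gaussian.} Condition on $I$ and on the rows outside $I$, and assume the conclusion of Theorem \ref{thm:null}. The rows of $B$ are the independent sums
\[
\sum_{j\in N(k)}\Xi_{kj}u_j\quad(k\in I),\qquad u_j:=\sqrt K\,U^\top e_j\in\R^m.
\]
By parts (i) and (ii) of that theorem, $\Sigma_k:=\sum_{j\in N(k)}u_ju_j^\top$ satisfies $\|\Sigma_k-1\|\le C\delta$, and $\|u_j\|_2^2\le C\delta$.

Let $f:\R^p\to[-1,1]$ be $1$-Lipschitz, and put
\[
\Phi(B)=f\big(\sqrt m\,s_m(B),\dots,\sqrt m\,s_{m-p+1}(B)\big).
\]
This function is $\sqrt m$-Lipschitz in the Hilbert--Schmidt norm. Its smoothing $\tilde\Phi(B)=\E\Phi(B+m^{-2}\Gamma_m)$ differs from it by at most $m^{-1/2}$. The third derivatives of $\tilde\Phi$ in unit directions are at most $Cm^6$.

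Replace the signs $\Xi_{kj}$, $k\in I$, by standard Gaussians one at a time. By Taylor's formula, $\E\tilde\Phi(B)$ changes in total by at most
\[
Cm^6\sum_{k\in I}\sum_{j\in N(k)}\|u_j\|_2^3\le Cm^8\sqrt\delta=o(1).
\]
The rows are now Gaussian with covariances $\Sigma_k$. Replacing each $\Sigma_k^{1/2}$ by the identity costs at most $Cm^{3/2}\delta=o(1)$. Thus $\E\Phi(B)=\E\Phi(\Gamma_m)+o(1)$.

The $p$ smallest singular values of $\sqrt m\,\Gamma_m$ converge jointly in law to a random vector in $(0,\infty)^p$ \cite[Theorem 1]{RR}. Its first coordinate has the law \eqref{eq:edelman}. The same convergence therefore holds for $\sqrt m\,B$. By \eqref{eq:weyl} and the continuous mapping theorem, it holds for $nM/\sqrt d$. This proves part (ii).\qed

\section{Proof of Theorem \ref{thm:all} and Proposition \ref{prop:example}}\label{sec:all}

We no longer assume \eqref{eq:H}, and $\eta$ is again a free parameter.

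\begin{proof}[Proof of Theorem \ref{thm:all}]
We may assume that $d$ is large. Put $\eta=\max(\varepsilon,e^{-c\sqrt d})$, with $c$ from Lemma \ref{lem:neg}, and put $\zeta=1/(2n)$. It suffices to show that $\PP(s_n(M)\le\eta)\le d^{CK}\eta^{2/3}$. Since $2n\le d^{3K}$, we may assume that $\eta\le\zeta$.

Write $\Delta_t=\det(t^2+M^\top M)$. Finner's inequality is the analogue of \eqref{eq:holder} for the product measure $\mu_n$, with $q^{(k)}=\one_{N(k)}/d$. Together with \eqref{eq:gauss} and Lemma \ref{lem:neg}, it gives
\begin{align*}
\E\Delta_\eta^{-1/2}=\int\prod_k\rho(v_{N(k)})\,d\mu_n\le\Big(\int\rho^d\,d\mu_d\Big)^K&=\big(\E\det(\eta^2+X^\top X)^{-1/2}\big)^K\\
&\le d^{CK}(d!)^{-K/2}.
\end{align*}
If $s_n(M)\le\eta$, then $\Delta_\eta\le2(\eta/\zeta)^2\Delta_\zeta$. By H\"older's inequality and Lemma \ref{lem:breg},
\[
\PP(s_n(M)\le\eta)\le\Big(\frac{2\eta^2}{\zeta^2}\Big)^{1/3}(\E\Delta_\zeta)^{1/3}\big(\E\Delta_\eta^{-1/2}\big)^{2/3}\le d^{CK}\eta^{2/3}.\qedhere
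\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
\emph{The support.} A \emph{block} consists of $d$ rows and $d-1$ inner columns, with all edges between them. Take $Q$ chains of $L$ blocks each, one final block, and one root column $j_0$.

In each chain, split the rows of block $t$ into a set $E_t$ of size $d/Q$ and its complement $F_t$. Split the rows of the final block into $Q$ sets of size $d/Q$, one for each chain, and call the set assigned to a chain $E_{L+1}$. Each chain has link columns $j_1,\dots,j_L$, where $j_t$ is adjacent to $F_t\cup E_{t+1}$. The root is adjacent to the set $E_1$ of every chain. The resulting support is connected and $d$-regular, with $n=(QL+1)d$.

With unit conductances, two vertices of a block have effective resistance at most $C/d$. A link or root column has effective resistance at most $2Q/d$ to any inner column of a block that it meets. So all effective resistances are at most $CQL/d$. By \eqref{eq:spec} and convexity,
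\[
\cR\le\frac1d+\max_x\mathcal G(x,x)\le\frac1d+\max_{x,x'}\langle e_x-e_{x'},\mathcal G(e_x-e_{x'})\rangle\le CQL,
\]
since the last quadratic form is $d$ times the effective resistance between $x$ and $x'$.

\emph{An approximate null vector.} In block $t$ of a chain, let $u_t$ be a uniformly chosen unit vector orthogonal to the inner columns. Let $a_t$ and $b_t$ be the restrictions of columns $j_{t-1}$ and $j_t$ of $M$ to the rows of this block. By symmetry, $\E\langle u_t,a_t\rangle^2=1/Q$.

If $Q$ is large, Lemma \ref{lem:std}(iii) shows that, with probability at least $1-e^{-cd}$, the vector $u_t$ has at least $cd/2$ coordinates in $F_t$ of modulus at least $c/\sqrt d$. The Erd\H{o}s--Littlewood--Offord inequality then gives
\begin{equation}\label{eq:ELO}
\PP(|\langle u_t,b_t\rangle|\le\varepsilon)\le C(\varepsilon+d^{-1/2}),
\end{equation}
with $C$ independent of $Q$. Put $r_t=\langle u_t,a_t\rangle/\langle u_t,b_t\rangle$. By \eqref{eq:ELO} and Cauchy--Schwarz,
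\begin{equation}\label{eq:ratio}
\E\big[|r_t|^{1/4};\,|\langle u_t,b_t\rangle|\ge d^{-1/2}\big]\le CQ^{-1/8}\le e^{-1}
\end{equation}
once $Q$ is a large enough constant. Fix this $Q$; later constants may depend on it.

Since $L\le c\sqrt d$, \eqref{eq:ELO} and \eqref{eq:RV} show that, with probability at least $0.9$, all the denominators have modulus at least $d^{-1/2}$ and the inner columns of every block are linearly independent. On this event, set $x_{j_0}=1$ and $x_{j_t}=-r_tx_{j_{t-1}}$ along each chain. The inner coordinates of $x$ can be chosen so that $Mx$ vanishes on all chain blocks and, on the final block, is orthogonal to the inner columns.

The blocks are independent. The unit normal of the final block has inner product of second moment $1/Q$ with each link column that meets it. By \eqref{eq:ratio} and Markov's inequality, outside a further event of probability $0.1$,
\begin{equation}\label{eq:resid}
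\|Mx\|_2\le Ce^{-L}\max_{\text{chains}}|x_{j_1}|.
\end{equation}

It remains to bound $\|x\|_2$ from below. Fix a chain and an inner column $Y_i$ of its first block. Let $u'$ be a unit vector orthogonal to, and determined by, $a_1$ and the other $d-2$ inner columns. Then
\[
x_i\langle u',Y_i\rangle+x_{j_1}\langle u',b_1\rangle=0.
\]
The vector $u'$ is independent of $Y_i$ and $b_1$, and \eqref{eq:ELO} holds for it by the same proof. Also $\E\langle u',Y_i\rangle^2=1$. Hence $|x_i|\ge\varepsilon^2|x_{j_1}|$ except with probability $C(\varepsilon+d^{-1/2})$.

Take $\varepsilon$ to be a small constant. By Markov's inequality, outside an event of probability $0.1$, this bound holds for at least half of the inner columns in the first block of every chain. Then $\|x\|_2\ge c\sqrt d\max_{\text{chains}}|x_{j_1}|$. Since $x\ne0$, \eqref{eq:resid} gives $s_n(M)\le Ce^{-L}d^{-1/2}$ with probability at least $1/2$.
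\end{proof}

\end{document}
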